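# Optimally Robust Local and Symmetric Tolls Under Cost Misspecification in Atomic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolls for congested systems are computed from estimated cost models. Chiu and Ferguson gave a linear program that evaluates a *given* linear local toll mechanism in atomic congestion games whose cost coefficients are estimated with relative error $\delta$. They left the design of optimally robust tolls open. We study this design problem for $\delta<1$, allowing tolls of either sign. For any finite basis of positive costs and any bound on the number of agents, we show that one linear program gives the best price of anarchy over all local mechanisms, linear or not. For affine costs and arbitrarily many agents, we solve the local problem explicitly. We then consider polynomial costs of degree at most $d$ and mechanisms that see the whole estimated game but treat interchangeable resources alike. We prove a lower bound, defined by a single Poisson variable, that runs from the Bell number $B_{d+1}$ to the untolled price of anarchy. We construct tolls that attain it exactly for $\delta\le1/6$ if $d=1$, for $\delta\le1/5$ if $d=2$, for $\delta\le1/4$ if $d\ge3$, and for any fixed $\delta<1$ once $d$ is large.

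## I. Introduction

Users of roads, power grids and communication networks choose resources to suit themselves. The resulting loss of efficiency is measured by the *price of anarchy* (PoA). Tolls can reduce this loss, but they must be computed from a model fitted to data. Large tolls amplify the errors in that model, while small tolls barely change behavior.

Chiu and Ferguson [1] formalized this problem for atomic congestion games. Their main result, [1, Prop. 2], is a linear program (LP) for the worst-case PoA of a fixed linear local mechanism under relative error $\delta$. They observed numerically that the nominally optimal toll is not the most robust one, and left open which tolls are.

In this work, we optimize over the mechanism. Throughout, $\delta<1$ and tolls may be negative.

1. For positive basis costs and at most $n$ agents, we find the optimal PoA over all local mechanisms, for every $\delta$ (Prop. 1). For affine costs and arbitrarily many agents, we give the optimal local tolls explicitly (Prop. 5).
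2. For polynomial costs of degree at most $d$ and arbitrarily many agents, we drop locality and require only that interchangeable resources receive equal tolls. No such *symmetric* mechanism beats an explicit value $\Pi_d(\delta)$ (Prop. 2).
3. Our main result (Prop. 4) is that a symmetric mechanism attains $\Pi_d(\delta)$ for $\delta$ up to $1/6$, $1/5$ and $1/4$ when $d=1$, $d=2$ and $d\ge3$, respectively. The same holds for any fixed $\delta<1$ when $d$ is large. In that regime, misspecification multiplies the optimal PoA by $(1-o(1))\frac{1+\delta}{1-\delta}$.

Our work builds on toll design with an accurate model. Paccagnan et al. [2] found the optimal local tolls by linear programming. Prop. 1 extends their theorem, and uses their game construction and the parameterization of [1], [2]. With global information, the Bell number $B_{d+1}$ is achievable for polynomial costs [3], [4]. Paccagnan and Gairing [5] showed that approximating the optimum within any smaller factor is NP-hard. From [5] we take the idea of deriving tolls from a convex relaxation through a Poisson recursion, which is the Stein–Chen equation [6]. The new difficulty is that the errors can be correlated with both the equilibrium and the true optimum, which calls for a different relaxation. All our upper bounds are smoothness arguments [7], and therefore also hold for coarse correlated equilibria.

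Other forms of uncertainty have also been studied. Konda et al. [8] give a design LP for welfare games in which the *agents* misjudge resource values. Unknown price sensitivities are treated in [9], mis-scaled marginal cost tolls in traffic networks in [10], and mispredicted demand in [11]. The recent work [12] relates the PoA under accurate tolls to the stability of equilibria. To our knowledge, none of these works determines optimal tolls in the model of [1].

Sec. II sets up the model, and Sec. III treats local mechanisms. Sec. IV proves the Poisson lower bound, and Sec. V constructs matching tolls. Sec. VI solves the affine local problem, and Sec. VII gives numerical values.

## II. Preliminaries

A game has agents $i\in[n]$, a finite resource set $E$, and action sets $\mathcal A_i\subseteq2^E$. In an allocation $a$, resource $e$ has load $|a|_e$. Its cost function is $\ell_e=\sum_j\gamma_{e,j}b_j$, where $\gamma_{e,j}\ge0$ and the finitely many basis functions $b_j$ are positive at positive loads. Put $c_j(u):=ub_j(u)$, with $c_j(0)=0$. Given real-valued tolls $\tau_e$, the agent and system costs are
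$$J_i(a)=\sum_{e\in a_i}(\ell_e+\tau_e)(|a|_e),\qquad \mathcal L(a)=\sum_{e,j}\gamma_{e,j}c_j(|a|_e).$$

As in [1], the designer has estimates with $|\tilde\gamma_{e,j}-\gamma_{e,j}|\le\delta\gamma_{e,j}$. We take $\delta\in[0,1)$ to be known, and set
$$\kappa:=\frac{1+\delta}{1-\delta},\qquad \xi:=\kappa-1,\qquad w_{e,j}:=\frac{\tilde\gamma_{e,j}}{1+\delta}.$$
The error bound then says that $\gamma_{e,j}=\theta_{e,j}w_{e,j}$ for unknown $\theta_{e,j}\in[1,\kappa]$.

**Definition 1.** A *mechanism* maps the estimated game $(E,(\mathcal A_i),\tilde\gamma)$ to tolls. It is *local* if $\tau_e$ is a fixed function of $(\tilde\gamma_{e,j})_j$. It is *symmetric* if every permutation of $E$ that preserves $\tilde\gamma$ and each $\mathcal A_i$ also preserves the tolls.

Local mechanisms are symmetric. The *robust PoA* of a mechanism over a class of games is the supremum of $\mathcal L(a)/\min\mathcal L$. The supremum ranges over games with $\min\mathcal L>0$, admissible estimates, and pure Nash equilibria $a$.

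We write $\mathbb N=\{0,1,\dots\}$ and $x_+=\max\{x,0\}$. Terms with a zero coefficient are read as zero.

## III. LP for Optimally Robust Local Tolls

Let $\mathcal I$ be the set of tuples $(x,y,z,j)$ with $x,y,z\in\mathbb N$ and $1\le x+y+z\le n$.

**Proposition 1.** *Over games with at most $n$ agents, the infimum of the robust PoA over all local mechanisms is the value of the following LP in $P\in\mathbb R$, $\Lambda\ge0$ and $\sigma_j\in\mathbb R^n$, where $F_{j,\theta}:=\Lambda\theta b_j+\sigma_j$:*
$$\begin{aligned}\min\ &P\\ \text{s.t. }&\theta\,[c_j(x+y)-Pc_j(x+z)]\le yF_{j,\theta}(x+y)-zF_{j,\theta}(x+y+1)\\ &\text{for all }(x,y,z,j)\in\mathcal I,\ \theta\in\{1,\kappa\}.\end{aligned}\tag{1}$$
*At any feasible point with $\Lambda>0$, the tolls $\tau_e=\Lambda^{-1}\sum_jw_{e,j}\sigma_j$ have robust PoA at most $P$.*

*Proof.* The constraints are affine in $\theta$, so they hold on all of $[1,\kappa]$. Let $a$ be an equilibrium and $a^*$ an optimum. For each resource, let $x$, $y$ and $z$ count the agents who use it in both, only in $a$, and only in $a^*$. Summing the corresponding constraints with weights $w_{e,j}$ gives
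$$\mathcal L(a)-P\mathcal L(a^*)\le\Lambda\sum_i[J_i(a)-J_i(a_i^*,a_{-i})]\le0.$$
The point $\Lambda=1$, $\sigma=0$ is feasible for large $P$. By convexity, feasible points with $\Lambda>0$ therefore approach the value of (1). That value is at least $1$, by the constraint with $(x,y,z)=(1,0,0)$.

Conversely, LP duality gives weights $\eta(x,y,z,j,\theta)\ge0$ such that $\sum\eta\theta c_j(x+y)/\sum\eta\theta c_j(x+z)$ equals the value of (1), and
$$\sum\eta\theta\,[yb_j(x+y)-zb_j(x+y+1)]\le0,\tag{2}$$
$$\sum\eta\,[y\sigma_j(x+y)-z\sigma_j(x+y+1)]=0\quad\text{for all }\sigma.\tag{3}$$
If $\kappa=1$, then (3) implies (2). If $\kappa>1$, add equal small weights to $(0,1,0,j,1)$ and $(0,0,1,j,\kappa)$ for some $j$. This preserves (3) and makes (2) strict. Since (3) is a rational linear system, in either case we can make $\eta$ rational with an arbitrarily small change in the ratio. We then scale it to be integral.

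For each tuple, create $\eta$ cycles of $n$ resources. Give these resources $w_{e,j}=1$ and $\gamma_{e,j}=\theta$, with all other coefficients zero. Agent $i$ has two actions. On each cycle, $a_i$ uses positions $i+1,\dots,i+x+y$, and $a_i^*$ uses positions $i+y+1,\dots,i+y+x+z$, modulo $n$.

A local mechanism assigns one toll function $\sigma_j$ to all resources with index $j$. Thus $J_i(a)-J_i(a_i^*,a_{-i})$ is the sum of the left sides of (2) and (3). Hence $a$ is an equilibrium, and $\mathcal L(a)/\mathcal L(a^*)$ is the ratio above. ∎

## IV. Poisson Lower Bound for Symmetric Mechanisms

From now on, $b_j(u)=u^j$ for $0\le j\le d$, where $d\ge1$, and the number of agents is arbitrary. Let $R_d(\delta)$ be the infimum of the robust PoA over symmetric mechanisms.

Let $U_v$ be Poisson with mean $v$ and mass function $\pi_v$. Write $U=U_1$ and $\pi=\pi_1$. The moment
$$M_j(v):=\mathbb EU_v^{j+1}=v\,\mathbb E(U_v+1)^j$$
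is a nonnegative combination of $v,\dots,v^{j+1}$, and $M_j(1)$ is the Bell number $B_{j+1}$. Put $B:=B_{d+1}$ and
$$\Delta(u):=(u+1)^d-u^{d+1},\qquad p(u):=\pi(u)u^{d+1},\qquad r(u):=\frac{p(u+1)}{p(u)}=\frac{(1+1/u)^d}{u}.$$
Then $\sum_up(u)=B$, $\pi(u)\Delta(u)=p(u+1)-p(u)$, and $r$ is decreasing.

Let $\Phi$ be the positive root of $\Delta$, and let $k:=\lfloor\Phi\rfloor$. Thus $\Delta(u)\ge0$ exactly when $u\le k$. Aland et al. [13] proved that the PoA of this class without tolls is
$$N_d=\frac{\Delta(k)(k+1)^{d+1}-\Delta(k+1)k^{d+1}}{\Delta(k)-\Delta(k+1)}.\tag{4}$$

Our lower bound is
$$\Pi_d(\delta):=\sup\left\{\frac{\mathbb E[\theta(U)U^{d+1}]}{\mathbb E\,\theta(U)}\ :\ \theta:\mathbb N\to[1,\kappa],\ \ \mathbb E[\theta(U)\Delta(U)]\ge0\right\}.\tag{5}$$
Since $\mathbb E\Delta(U)=0$, we have $B\le\Pi_d(\delta)\le\kappa B$.

**Proposition 2.** *For all $d\ge1$ and $\delta\in[0,1)$, we have $R_d(\delta)\ge\Pi_d(\delta)$.*

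*Proof.* Fix a feasible $\theta$. If $\kappa>1$, mixing in a small amount of $1+\xi\mathbf 1_{\{0\}}$ lets us assume $\mathbb E[\theta(U)\Delta(U)]>0$.

Let $E=[n]^{n+1}$, with coordinates $e_0,\dots,e_n$. Set $w_{e,d}=1$, and $w_{e,j}=0$ for $j<d$. The actions of agent $i$ are the sets $\{e:e_0=h\}$ and $\{e:e_i=h\}$ for $h\in[n]$. Permuting the values within each coordinate preserves the estimated game and acts transitively on $E$. A symmetric mechanism therefore tolls all resources identically.

Let $a_i=\{e:e_i=1\}$, and take the true coefficients to be $\gamma_{e,d}=\theta(|a|_e)$. All actions have the same size. On a uniformly random resource in any action of agent $i$, the number $X$ of other users under $a$ is $\mathrm{Bin}(n-1,1/n)$. So no deviation changes the agent's total toll.

The average resource cost is $\mathbb E[\theta(X+1)(X+1)^d]$ on $a_i$. It is $\mathbb E[\theta(X)(X+1)^d]$ on $\{e_i=h\}$ for $h\ne1$, and a convex combination of these two values on $\{e_0=h\}$. The second value minus the first is zero if $\kappa=1$. Otherwise it tends to $\mathbb E[\theta(U)\Delta(U)]>0$, by dominated convergence, since the binomial masses are at most $1/u!$. Hence $a$ is an equilibrium for large $n$.

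The allocation $a_i^*=\{e:e_0=i\}$ puts load one on every resource. Therefore $\mathcal L(a)/\mathcal L(a^*)$ tends to the ratio in (5). ∎

To design tolls, we need the dual of (5) and a bound on its multiplier. Define $Z_\Lambda(u):=u^{d+1}+\Lambda\Delta(u)$.

**Lemma 1.** *Let $P=\Pi_d(\delta)$ and $\varphi(\Lambda)=\mathbb E(Z_\Lambda(U)-P)_+$. Then*
$$P=B+\xi\min_{\Lambda\ge0}\varphi(\Lambda).\tag{6}$$
*Let $\Lambda_0\ge1$. The minimum is attained in $[1,\Lambda_0]$ if there are integers $1\le u_-\le k+1\le u_+$ such that:*

- *$p(u_-)\le p(u_+)$;*
- *$u_-=k+1$ or $(u_-+1)^d\ge P$;*
- *$Z_{\Lambda_0}(u)\le P$ for all $u\ge u_+$, which holds in particular if $r(u_+)\le1-1/\Lambda_0$.*

*Proof.* The function $\varphi$ is convex and tends to infinity, since $Z_\Lambda(0)=\Lambda$. Equation (6) is trivial for $\kappa=1$. For $\kappa>1$, the supremum of $\mathbb E[\theta(U)(U^{d+1}-P)]$ over feasible $\theta$ is zero, and the constraint in (5) is strictly feasible. Lagrangian duality gives
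$$0=\min_{\Lambda\ge0}\ \sup_{1\le\theta\le\kappa}\mathbb E[\theta(U)(Z_\Lambda(U)-P)]=B-P+\xi\min\varphi.$$

If $\{Z_\Lambda>P\}\subseteq S\subseteq\{Z_\Lambda\ge P\}$, then $\sum_{u\in S}\pi(u)\Delta(u)$ is a subgradient of $\varphi$ at $\Lambda$. At $\Lambda=1$, such a set is a ray $[u_0,\infty)$, and the subgradient is $-p(u_0)\le0$.

At $\Lambda_0$, we may take $S=\{Z_{\Lambda_0}>P\}\cup[u_-,k]$, because $Z_{\Lambda_0}(u)\ge(u+1)^d$ for $u\le k$. This set lies in $[0,u_+)$. By the signs of $\Delta$, the subgradient is at least $p(u_+)-p(u_-)\ge0$. ∎

Equation (6) says that $\Pi_d(\delta)$ is the smallest $\frac{1+\delta}2$-expectile [14] among the variables $Z_\Lambda(U)$.

For affine costs it has a closed form. For $P\in[2,5/2]$, put
$$\lambda(P):=\max\Big\{P-1,\frac{9-P}5\Big\}\in\Big[\frac43,\frac32\Big],\qquad \omega(P):=6-3P+\lambda(P).$$

**Corollary 1.** *For $d=1$, the value $P=\Pi_1(\delta)$ solves $2\mathrm e(P-2)=\xi\omega(P)$, and $\lambda(P)$ minimizes $\varphi$. Hence*
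$$\Pi_1(\delta)=2+\max\Big\{\frac{\xi}{2\mathrm e+2\xi},\ \frac{7\xi}{10\mathrm e+16\xi}\Big\}.$$

*Proof.* We have $2\le P\le R_1(\delta)\le N_1=5/2$. The terms $u=1,2,3$ of $2\mathrm e\,\varphi(\Lambda)$ satisfy
$$2(1+\Lambda-P)_++(4-\Lambda-P)_++\tfrac13(9-5\Lambda-P)_+\ge\omega(P).\tag{7}$$
To see this, reduce the weights to $(1,1,0)$ or to $(2,1,\frac15)$, and drop the positive parts. At $\Lambda=\lambda(P)$, equality holds in (7). All other terms of $\varphi$ then vanish, since $Z_\Lambda$ is concave, $Z_\Lambda(0)\le P$, and $Z_\Lambda(3)\le P\le Z_\Lambda(2)$. Now apply (6). ∎

## V. Tolls Attaining the Poisson Bound

### A. Tolls From a Convex Program

Our tolled costs need not increase with the load. The next lemma handles deviations that overlap the current action without assuming that they do.

**Lemma 2.** *Let $c$ be convex on $[0,\infty)$, let $v\ge0$, and let $m\ge c(v)$. Suppose $F$ has polynomial growth and*
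$$c(u)-m\le(u-o)F(u)-(v-o)F(u+1)\tag{8}$$
*holds for $o=0$ and all $u\in\mathbb N$. Then (8) holds for all $u\in\mathbb N$ and $0\le o\le\min\{u,v\}$.*

*Proof.* By linearity in $o$, it suffices to treat $v>0$ and $o=\min\{u,v\}$. The case $u=v$ is immediate. The function
$$h(i):=\frac{c(i)-m}{i-v}=\frac{c(i)-c(v)}{i-v}-\frac{m-c(v)}{i-v}$$
is nondecreasing on each side of $v$. Multiply the hypothesis at load $i$ by $\pi_v(i)$. Sums over $i$ telescope, since $v\pi_v(i)=(i+1)\pi_v(i+1)$. For $u>v$,
$$u\pi_v(u)F(u)\ge\sum_{i\ge u}\pi_v(i)(i-v)h(i)\ge u\pi_v(u)h(u).$$
For $u<v$,
$$v\pi_v(u)F(u+1)\le\sum_{i\le u}\pi_v(i)(v-i)h(i)\le v\pi_v(u)h(u).$$
These are the required inequalities. ∎

We now give a sufficient condition for achieving robust PoA $P$. Let $H_j:=\dfrac{M_j(2)-M_j(1)}{2^{j+1}-1}$.

**Proposition 3.** *Let $1\le\Lambda\le P$, $K=1+\xi\Lambda$ and $Z=Z_\Lambda$. For $v\in[0,1]$, let*
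$$g(v)=\mathbb E(U_v+1)^d+\xi\sum_{u\ge1}\pi(u)v^{u-1}(Z(u)-P)_+.$$
*Suppose each degree $0\le j\le d$ satisfies one of the following:*

*(a) $KB_{j+1}\le P$;*

*(b) $\kappa\le2^{j+1}-1$ and $KH_j\le P$.*

*If some degree fails (a), suppose also:*

*(c) $g(1)\le P$, and there is $\mu\in(0,1]$ such that $g(1-\mu)\le P(1-\xi\mu)$ and $\mathbb E\min\{Z(U_v)_+,P\}\le\mu P$ for all $v\in[0,1]$.*

*Then some symmetric mechanism has robust PoA at most $P$.*

*Proof.* **Step 1: the convex program.** Let $\hat c_j$ be the piecewise linear interpolation of $c_j$ on $\mathbb N$, with $\hat c_j(v)=v$ for $v<0$. If $j$ satisfies (a), let $\Psi_j=P\hat c_j$. Otherwise, let $\Psi_j$ be the continuous function that equals $P\hat c_j$ on $[1,\infty)$ and has
$$\Psi_j'(v)=P\ \text{ for }v<1-\mu,\qquad \Psi_j'(v)=P(1+\xi v)\ \text{ for }1-\mu<v<1.$$
It is convex because $\kappa\le2^{j+1}-1$.

The mechanism minimizes $\sum_{e,j}w_{e,j}\Psi_j(v_e)$ over the polytope of expected load vectors $v$ of mixed strategy profiles. By optimality, there are subgradients $q_{e,j}\in\partial\Psi_j(v_e)$ with
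$$\sum_{e,j}w_{e,j}q_{e,j}(|a^*|_e-v_e)\ge0\quad\text{for every allocation }a^*.\tag{9}$$
Averaging first $v$, and then $q$, over the permutations in Definition 1 makes both invariant.

**Step 2: a single-resource inequality.** Let
$$Z_{j,v}(u):=\Lambda v(u+1)^j-(\Lambda-1)u^{j+1},$$
so that $\mathbb EZ_{j,v}(U_v)=M_j(v)$. Since $Z_{j+1,1}(u)\ge(u+1)Z_{j,1}(u)$, we have $(Z_{j,1})_+\le Z_+$.

Fix $j$, $v\ge0$ and $q\in\partial\Psi_j(v)$. We claim that there are $m$ and $s$ such that, with $m_\theta:=m+(\theta-1)s$,
$$m_\theta\le P\theta c_j(V)-q(V-v)\quad\text{for all }V\in\mathbb N,\ \theta\in\{1,\kappa\},\tag{10}$$
$$M_j(v)+\xi\,\mathbb E(Z_{j,v}(U_v)-s)_+\le m.\tag{11}$$

*Case 1: $j$ satisfies (a).* Take $m=P\hat c_j(v)$ and $s=0$. Then (10) follows from the subgradient inequality. The left side of (11) is at most
$$KM_j(v)\le KB_{j+1}\max\{v,v^{j+1}\}\le P\hat c_j(v).$$

*Case 2: $j$ fails (a), and $v\ge1$.* Take $m=P\hat c_j(v)$ and $s=P$. For $V\ge1$, (10) follows from the subgradient inequality and $c_j(V)\ge1$. For $V=0$, add the inequalities $q(v-1)\ge P(\hat c_j(v)-1)$ and $q\ge P\kappa$.

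For (11), couple the variables so that $U_v\ge U$. Then $Z_{j,v}(U_v)-Z_{j,1}(U)$ is at most the nonnegative variable $\Lambda[v(U_v+1)^j-(U+1)^j]$. So the left side of (11) is at most
$$g(1)+K(M_j(v)-M_j(1)).$$
Moreover, $M_j(v)-M_j(1)\le H_j(\hat c_j(v)-1)$. At integers $v\ge2$ this holds because $(v^i-1)/(v^{j+1}-1)$ is nonincreasing for $i\le j+1$. It is trivial at $v=1$, and extends between integers by convexity of $M_j$. Now (b) and (c) give (11).

*Case 3: $j$ fails (a), and $v<1$.* Here $q=P(1+\xi vt)$ for some $t\in[0,1]$, with $t=0$ if $v<1-\mu$ and $t=1$ if $v>1-\mu$. Take $m=P-q(1-v)$ and $s=Pvt$, so that $m_\kappa=qv$. Then (10) follows from $P\le q\le P\kappa\le P(2^{j+1}-1)$.

For (11), we use $Z_{j,v}\le vZ_{j,1}\le vZ_+$ and
$$(Z_+-tP)_+\le(Z-P)_++(1-t)\min\{Z_+,P\}.$$
We also use $Z(0)=\Lambda\le P$, and $\pi_v(u)\le\pi(u)v^{u-1}$ for $u\ge1$. Together with (c), these bound the left side of (11) minus $m$ by
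$$v\big[g(v)-P+\xi P\big((1-t)\mu+t(1-v)\big)\big]=v\big[g(v)-P+\xi P\min\{\mu,1-v\}\big].$$
The function $g$ is nondecreasing and convex. By (c), the last bracket is nonpositive at $1-\mu$ and at $1$. It is therefore nonpositive on $[0,1-\mu]$ by monotonicity, and on $[1-\mu,1]$ by convexity. This proves the claim.

**Step 3: the tolls.** Let $\psi(u):=\max_{\theta\in\{1,\kappa\}}[\theta Z_{j,v}(u)-m_\theta]$. Inequality (11) says that $\mathbb E\psi(U_v)\le0$. For $u\ge1$, define
$$\sigma(u):=\frac1{u\pi_v(u)}\sum_{i\ge u}\pi_v(i)\psi(i),$$
or $\sigma(u):=\psi(u)/u$ if $v=0$. This function has polynomial growth. It satisfies $u\sigma(u)-v\sigma(u+1)\ge\psi(u)$ on $\mathbb N$: equality holds for $u\ge1$, and the case $u=0$ is $\mathbb E\psi(U_v)\le0$.

With $F_\theta:=\Lambda\theta b_j+\sigma$, it follows that
$$uF_\theta(u)-vF_\theta(u+1)\ge\theta c_j(u)-m_\theta\qquad\text{for }\theta\in\{1,\kappa\}.$$
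Also $m_\theta\ge\theta M_j(v)\ge\theta c_j(v)$. Lemma 2 and (10) now give, for $u,V\in\mathbb N$ and $0\le o\le\min\{u,v\}$,
$$\theta[c_j(u)-Pc_j(V)]+q(V-v)\le(u-o)F_\theta(u)-(v-o)F_\theta(u+1).\tag{12}$$
This inequality is affine in $\theta$, so it holds on $[1,\kappa]$.

Let $\sigma_{e,j}$ be the function built from $(j,v_e,q_{e,j})$, and set $\tau_e=\Lambda^{-1}\sum_jw_{e,j}\sigma_{e,j}$. This mechanism is symmetric.

Let $a$ be an equilibrium and $a^*$ a true optimum. Draw $a_i'$ from a mixed profile with expected loads $v$, and put $o_e=\sum_{i:e\in a_i}\Pr(e\in a_i')$. Then $o_e\le\min\{|a|_e,v_e\}$. Summing (12) with weights $w_{e,j}$ and using (9) yields
$$\mathcal L(a)-P\mathcal L(a^*)\le\Lambda\sum_i\big[J_i(a)-\mathbb EJ_i(a_i',a_{-i})\big]\le0.\qquad∎$$

### B. The Optimal Robust PoA

We can now prove the main result.

**Proposition 4.** *For all $d\ge1$ and $\delta\in[0,1)$,*
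$$\Pi_d(\delta)\le R_d(\delta)\le\min\{\kappa B_{d+1},N_d\}.$$
*Moreover:*

1. *A symmetric mechanism attains $R_d(\delta)=\Pi_d(\delta)$ if $d=1$ and $\delta\le\frac16$, if $d=2$ and $\delta\le\frac15$, or if $d\ge3$ and $\delta\le\frac14$.*
2. *For each $\delta_0<1$, there is $d_0$ such that the same conclusion holds for all $d\ge d_0$ and $\delta\le\delta_0$.*
3. *Fix $C>1$ and let $d\to\infty$. If $C<\mathrm e$, then $R_d(\delta)\ge(1-\mathrm e^{-\Omega(d)})\kappa B_{d+1}$ uniformly for $\kappa\le C^d$. If $C>\mathrm e$, then $R_d(\delta)\ge(1-\mathrm e^{-\Omega(d)})N_d$ uniformly for $\kappa\ge C^d$.*

*Proof.* The lower bound is Prop. 2. Zero tolls give $N_d$. Prop. 3 with $\Lambda=1$ and $P=\kappa B$ gives $\kappa B$, since every degree then satisfies (a).

In the rest of the proof, $P=\Pi_d(\delta)$, and $\Lambda\in[1,P]$ is a minimizer of $\varphi$ located below. Thus $g(1)=P$ by (6).

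**A moment bound.** We first show that
$$H_j\le(3/4)^dB\qquad\text{for }0\le j\le d.\tag{13}$$
Let $\alpha_l=2^{-l}\mathbb EU_2^l$, so that $\alpha_{l+1}=\sum_i\binom li2^{i-l}\alpha_i$. We prove $\alpha_l\le(3/4)^{l-1}B_l$ by induction. It holds for $\alpha_0,\dots,\alpha_3=1,1,\frac32,\frac{11}4$.

For $l\ge3$, put $Q=\sum_{i\le l-2}\binom liB_i$. The Bell recurrence gives $B_{l+1}=B_l+lB_{l-1}+Q$ and $B_l\le B_{l-1}+Q$. Hence
$$(4/3)^{l-1}\alpha_{l+1}\le B_l+\tfrac23lB_{l-1}+\tfrac49Q\le\tfrac34B_{l+1}.$$

Since $M_j(2)\le2^{j+1}M_j(1)$, we get $H_j\le\alpha_{j+1}\le(3/4)^jB_{j+1}$. The ratios $B_{l+1}/B_l$ are nondecreasing, because moments are log-convex, and $B_2/B_1=2$. This proves (13).

**Part 1, $d\le2$.** Take $\mu=1$. Since $g(0)\le1+P-B$, condition (c) holds whenever $\xi P\le B-1$.

For $d=1$ we have $\xi\le2/5$. Corollary 1 gives $2+5\xi/24\le P\le12/5$ and $\Lambda=\lambda(P)\le7/5$. Degree $0$ satisfies (a), as $K\le2$. Degree $1$ satisfies (b), as
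$$KH_1\le\tfrac43\big(1+\tfrac75\xi\big)\le2+\tfrac5{24}\xi.$$
Finally, $\xi P\le1$.

For $d=2$ we have $\xi\le1/2$, $k=2$ and $5\le P\le15/2$. Lemma 1 applies with $u_\pm=3$ and $\Lambda_0=2$, since $Z_2(3)=5$ and $r(4)\le1/2$. So $K\le2$. Degrees $0$ and $1$ satisfy (a), and degree $2$ satisfies (b) because $H_2=17/7$. Finally, $\xi P\le4$.

**Part 1, $d\ge3$.** Here $\kappa\le5/3$. We use Lemma 1 to obtain $\Lambda\le d-1$.

For $d=3$ we have $k=2$, and we take $(u_-,u_+,\Lambda_0)=(2,4,2)$. Indeed, $P\le25$, $p(2)\le p(4)$ and $r(4)=125/256$. For $d=4$ we have $k=3$, and we take $(4,4,3)$, since $r(4)=625/1024$.

For $d\ge5$, the inequalities $r(3)>1>r(d-1)$ give $3\le k\le d-2$. The ratio $(1+1/u)^d$ is at least $\Phi$ for $1\le u\le k$, and at most $\Phi$ for $u>k$. Thus $(u+1)^d\le(k+1)^d\Phi^{u-k}$ on $\mathbb N$, and
$$B\le(k+1)^d\Phi^{-k}\mathrm e^{\Phi-1}\le(k+1)^d\Big(\frac{\mathrm e}{k+1}\Big)^k\le\frac{(k+1)^d}3.$$
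In particular, $P\le(k+1)^d$. Next, the identity
$$\frac{r(u)}{r(u+1)}=\Big(1+\frac1u\Big)\Big(1+\frac1{u(u+2)}\Big)^d$$
and Bernoulli's inequality with $d\ge k+2$ give
$$r(k)\ge(1+1/k)^2\,r(k+1),\qquad r(k+1)\ge(1+1/k)\,r(k+2).$$
Take $\Lambda_0=k+1\le d-1$. If $r(k+1)\le k/(k+1)$, use $u_\pm=k+1$. Otherwise $p(k+2)/p(k)=r(k)r(k+1)\ge1$ and $r(k+2)\le k/(k+1)$, so we use $(u_-,u_+)=(k,k+2)$.

In all cases, $K\le(2d+1)/3\le(4/3)^d$. By (13), degree $0$ satisfies (a), since $H_0=B_1$, and the other degrees satisfy (b). Also,
$$Z(1)\le1+(d-1)(2^d-1)\le B_{d+1}.$$
The last inequality holds for $d=3,4$. At each later step its left side at most triples, while its right side at least triples. Hence $g(0)=1\le P(1-\xi)$, and (c) holds with $\mu=1$.

**Part 3.** We have $\Phi\ln\Phi=(1+o(1))d$. Stirling's formula gives
$$p(u)=\Phi^d(x\mathrm e^{-x})^d\,\mathrm e^{o(d)},\qquad x=u/\Phi,$$
uniformly for $x$ in compact subsets of $(0,\infty)$. The sequence $p$ is unimodal with mode $k+1$, and $r(u)\le1/2$ for $u\ge2\Phi$. So its sum over any interval is $O(\Phi)$ times the largest term there. In particular, $B=(\Phi/\mathrm e)^d\mathrm e^{o(d)}$.

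Let $\kappa\le C^d$ with $C<\mathrm e$. Fix $t\in(0,1-C/\mathrm e)$, and set $u_\pm=\lceil(1\pm t)\Phi\rceil$. Since $(1+t)\mathrm e^{-t}>(1-t)\mathrm e^t$, for large $d$ we have
$$p(u_-)\le p(u_+),\qquad P\le\kappa B\le\mathrm e^{-\Omega(d)}u_-^d,\qquad\sum_{u_-\le u<u_+}p(u)\ge(1-\mathrm e^{-\Omega(d)})B.\tag{14}$$
Thus $\theta=1+\xi\mathbf 1_{[u_-,u_+)}$ is feasible in (5), and
$$P\ge B+\xi\sum_{u_-\le u<u_+}\pi(u)(u^{d+1}-P)\ge(1-\mathrm e^{-\Omega(d)})\kappa B.$$

Now let $\kappa\ge C^d$ with $C>\mathrm e$. Choose $s\ge0$ supported on $\{k,k+1\}$, with $\max s=1$ and $\mathbb E[s(U)\Delta(U)]=0$. By (4), $\mathbb E[s(U)U^{d+1}]=N_d\,\mathbb Es(U)$. Taking $\theta=1+\xi s$ gives
$$P\ge N_d\,\frac{\xi\,\mathbb Es(U)}{1+\xi\,\mathbb Es(U)}.$$
The claim follows because $\mathbb Es(U)\ge\pi(k+1)=\mathrm e^{-(1+o(1))d}$.

**Part 2.** Let $\kappa_0$ correspond to $\delta_0$. For large $d$, (14) holds with $C=2$. Also $r(u_+)\le\mathrm e^{d/u_+}/u_+\to0$. Lemma 1 then gives $\Lambda\le2$, so $K\le2\kappa_0$. For large $d$, the boundedly many degrees with $2^{j+1}-1<\kappa_0$ satisfy (a), and the others satisfy (b) by (13).

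Take $\mu=1/(2\kappa_0)$, so that $1-\xi\mu\ge1/2$. Since $Z(u)\le2(u+1)^d$, (14) gives
$$g(1-\mu)=O\Big(\sum_up(u)(1-\mu)^u\Big)=o(B).$$
Since $B^{1/d}\to\infty$, dominated convergence gives, for all $v\le1$,
$$\mathbb E\min\{Z(U_v)_+,P\}\le P\,\mathbb E\min\{2(U+1)^d/B,\,1\}=o(P).$$
Both estimates are uniform in $\kappa\le\kappa_0$. Hence (c) holds for large $d$. ∎

Part 3 describes the optimum for large $d$. It grows in proportion to $\kappa$ until $\kappa=\mathrm e^{(1+o(1))d}$. Beyond that threshold, symmetric tolls are asymptotically no better than no tolls.

## VI. Optimal Local Tolls for Affine Costs

Let $P^{\rm loc}(\delta)$ be the infimum of the robust PoA over local mechanisms, for affine costs and arbitrarily many agents. For $P\in[2,5/2]$, define
$$D_\Lambda(u,V):=PV^2-\Lambda V(u+1)+(\Lambda-1)u^2.$$
With $\lambda=\lambda(P)$, we have
$$D_\lambda(u,V)\ge0\quad\text{on }\mathbb N^2\setminus\{(1,1),(2,1)\}.\tag{15}$$
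This is clear if $V=0$ or $PV\ge\lambda(u+1)$. For $u\ge5$, the discriminant in $V$ is negative, since $4P(\lambda-1)/\lambda^2\ge3/2$. At $(3,1)$ it follows from the definition of $\lambda$. The remaining pairs are $(2,2)$, $(3,2)$, $(4,1)$, $(4,2)$ and $(4,3)$, where it follows from $P\ge2$ and $4/3\le\lambda\le3/2$.

For $u\ge3$, let $W^0(u)=0$ and
$$W^{t+1}(u)=u+\frac1u\max_{V\in\mathbb N}\big[VW^t(u+1)-PV^2\big].\tag{16}$$
The iterates increase in $t$. By (15) they are at most $\lambda u$, so only $V\le u+1$ matters. Their limit $W_P$ is therefore a fixed point of (16), with $u\le W_P(u)\le\lambda u$. It is nonincreasing in $P$.

**Proposition 5.** *For every $\delta\in[0,1)$, the value $P^{\rm loc}(\delta)$ is the least $P\in[2,5/2]$ satisfying*
$$5P-6-W_P(3)\ge\xi\,\omega(P).\tag{17}$$
*It is attained by $\tau_e(u)=w_{e,1}\,(f(u)/\lambda-u)$, where $\lambda=\lambda(P)$ and*
$$f(1)=P,\qquad f(2)=2P-1-\xi(1+\lambda-P),\qquad f(u)=W_P(u)\ \text{ for }u\ge3.$$
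*Moreover, $0\le P^{\rm loc}(\delta)-\Pi_1(\delta)\le P^{\rm loc}(0)-2$.*

*Proof.* In (1), write $f=F_{1,1}$ and $S(u,V)=PV^2-u^2+uf(u)-Vf(u+1)$. The constraints with $j=1$ and $x=0$ read
$$S(u,V)\ge\xi\,(-D_\Lambda(u,V))_+.\tag{18}$$

*Necessity.* Let $P=P^{\rm loc}(\delta)$. It lies in $[2,5/2]$ by Prop. 2 and (4). By Prop. 1, the LP (1) is feasible at this $P$ for every $n$. From $S\ge0$ we get $f(1)\le P$ and $f\ge0$. Induction on $t$ then gives $f(u)\ge W^t(u)$ for fixed $t$ and $u\ge3$, once $n$ is large.

Since $P\le W_P(4)\le3P$, the maximum in (16) at $u=3$ is attained at $V=1$. Thus $3W_P(3)=9-P+W_P(4)$. As $n\to\infty$,
$$\begin{aligned}2S(1,1)+S(2,1)+\tfrac13S(3,1)&=3P-6+2f(1)-\tfrac13(9-P+f(4))\\&\le5P-6-W_P(3)+o(1).\end{aligned}$$
By (18) and (7), the left side is at least $\xi\omega(P)$. This proves (17).

*Sufficiency.* Let $P$ satisfy (17), and take $\Lambda=\lambda$ and the stated $f$. Inequality (18) holds at $(1,1)$ by the choice of $f(2)$, and at $(2,1)$ by (17). At all other pairs, (15) leaves only $S\ge0$ to check:

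- For $u\ge3$, it follows from (16).
- For $u=0$, it follows from $f(1)=P$.
- For $u\in\{1,2\}$ and $V\ge2$, we have $S(u,V)\ge S(u,1)$, because $f(u+1)\le3P$.
- Finally, $S(1,0)=P-1$ and $S(2,0)=S(2,1)+W_P(3)-P$ are nonnegative.

Lemma 2, with $v=V$, $c(u)=\theta u^2$ and $m=P\theta V^2$, gives the constraints with $x>0$. For the constant basis function, $\sigma_0=0$ is feasible because $1\le\lambda\le P$. So Prop. 1 applies for every $n$.

*Comparison.* At the fixed point of (16), $V=0$ is never a maximizer, since $W_P(u+1)>P$. Therefore
$$uW_P(u)-W_P(u+1)=u^2-P+G_P(u),\qquad G_P(u):=\max_{V\ge1}\big[(V-1)W_P(u+1)-P(V^2-1)\big].$$
Multiply by $2/u!$ and sum over $u\ge3$. This turns (17) into
$$2\mathrm e(P-2)\ge\xi\omega(P)+2\sum_{u\ge3}G_P(u)/u!.$$
Both terms on the right are nonincreasing in $P$. By Corollary 1 and the case $\delta=0$, the value $P=\Pi_1(\delta)+P^{\rm loc}(0)-2$ either satisfies this inequality or exceeds $5/2$. Either way it bounds $P^{\rm loc}(\delta)$ from above. The lower bound is Prop. 2. ∎

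## VII. Numerical Examples

For affine costs, Corollary 1 gives the following values.

| $\delta$ | 0 | 0.1 | 1/6 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|---|
| $\Pi_1(\delta)$ | 2 | 2.051 | 2.083 | 2.123 | 2.237 | 2.344 | 2.434 |

By [2], $P^{\rm loc}(0)\approx2.012$. The local tolls of Prop. 5 are therefore within about $0.012$ of the best symmetric mechanism at every error level. At $\delta=0.25$ they guarantee less than $2.14$. For comparison, the optimal constant local toll examined in [1] guarantees only $2.155$ even with an exact model [2], [3].

For quartic costs and $\delta=1/4$, an optimizer of (5) is $\theta=1+\frac23s$, where $s=1$ on $\{2,3,4\}$, $s(5)=1205/1829$, and $s=0$ elsewhere. The multiplier $\Lambda\approx1.67$, determined by $Z_\Lambda(5)=P$, certifies optimality. Prop. 4 then gives $R_4(1/4)\approx68.5$, compared with $52$ for an exact model and $267.6$ without tolls.

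## VIII. Conclusion and Future Work

We determined the optimal robust PoA of local mechanisms for every $\delta<1$, for positive basis costs and a bounded number of agents. For polynomial costs, we determined the optimum over all symmetric mechanisms in the ranges of Prop. 4.

Three questions remain. For fixed $d$ and larger $\delta$, we only bound $R_d(\delta)$ from both sides, and we do not claim that it equals $\Pi_d(\delta)$. Our lower bound does not cover mechanisms that break symmetry between interchangeable resources. Finally, our mechanisms may pay subsidies, and the best guarantee for symmetric mechanisms with nonnegative tolls is not determined here.
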